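# Smooth Densities for Suprema over Arbitrary Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The supremum of a random field on Wiener space, over any subset of a finite-dimensional index space, is shown to have an infinitely differentiable density, provided the increments are smooth in Malliavin's sense and locally nondeterministic. This proves a conjecture of Bickel and Freedman for diffusions whose coefficients have bounded derivatives of all orders, at noncharacteristic levels other than the starting level. The theorem also covers the nonlinear stochastic heat equation with such coefficients, at levels where the noise does not vanish. For the absolute value of the Brownian bridge, the density is analytic on $(0,\infty)$. A counter-example shows that Hörmander's condition alone is not enough.

## 1. Introduction

Bickel and Freedman (1981) use the bootstrap to put a confidence band around a distribution function which may have atoms. The limiting variable is $\sup_{t\in T}|B(t)|$, where $B$ is the Brownian bridge and $T$ is the range of the distribution function. This set can be very irregular, and no usable formula for the law is available. Their Lemma 8.11 shows that the law is continuous. They conjecture that it has a $C^\infty$ density, and that the same is true for other diffusions.

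Behind the conjecture is a general difficulty. The Malliavin calculus produces smooth densities by repeated integration by parts. A supremum, however, ordinarily has only one derivative with respect to the noise, because the maximizing point jumps. The usual remedy is to find a direction in which the noise can be pushed so that all possible maximizers rise at the same rate. When the strength of the noise depends on the state, no such direction need exist.

The approach here is to reveal nearly all of the noise first. To estimate the Fourier transform at frequency $\xi$, hold back a part of size $\xi^{-1/2}$, and replace the index set by a grid whose mesh is a large negative power of $\xi$. Except with probability $O(\xi^{-R})$, the number of grid points which can still be the maximizer is at most a constant, depending on $R$ but not on $\xi$. For these few points the required direction does exist.

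Section 2 treats the bridge by a separate, elementary argument, which gives analyticity. The main result is Theorem 3.1 in Section 3. It assumes Malliavin smoothness of the increments and a lower bound on the Malliavin matrix at finitely many points. The field need not be Gaussian or Markov, the set is arbitrary, and an arbitrary bounded trend is allowed.

In Section 4 the conjecture is proved for smooth functions of diffusions in any dimension. The coefficients must have bounded derivatives, the level must differ from the starting level, and the noise must act across the level set. Neither ellipticity nor commutativity is assumed. Section 5 deals with the nonlinear stochastic heat equation, including the KPZ equation with flat initial data. Section 6 shows that the restrictions on the level in Section 4 cannot be dropped. Earlier work is discussed in Section 7, and standard tools are collected in Section 8.

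## 2. The Brownian bridge

For nonempty $T\subset[0,1]$ and $c>0$, let
$$K_T(c)=P\{\sup\nolimits_{t\in T}|B(t)|\le c\}.$$

**THEOREM 2.1.** *Each $K_T$ extends holomorphically to the sector $|\arg c|<\pi/4$. The extensions are bounded on compact subsets of the sector, uniformly in $T$.*

PROOF. Put $z=c^{-2}$, which ranges over the right half-plane, and let
$$p_t(x)=(2\pi zt)^{-1/2}\exp(-x^2/2zt).$$
Convolution with $p_t$ is the Fourier multiplier $\exp(-zt\omega^2/2)$, so it is a contraction on $L^2(\mathbb R)$.

The points 0 and 1 may be removed from $T$; if nothing is left, $K_T=1$. Suppose first that $T=\{t_1<\dots<t_N\}$. Set $t_0=0$, $t_{N+1}=1$ and $x_0=x_{N+1}=0$. For real $c$,
$$K_T(c)=\frac1{p_1(0)}\int_{[-1,1]^N}\prod_{j=0}^N p_{t_{j+1}-t_j}(x_{j+1}-x_j)\,dx_1\cdots dx_N. \tag{2.1}$$
The right side is holomorphic in $z$.

Let $v(t)$ start as $p_t$, evolve by $\partial_tv=\frac12zv''$, and be multiplied by $1_{[-1,1]}$ at each time $t_j\le\frac12$. Define $\tilde v$ in the same way from the times $1-t_j<\frac12$. The integral in (2.1) equals $\int v(\frac12,x)\tilde v(\frac12,x)\,dx$.

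Take a smooth $\chi$, supported in $(-1,1)$ and equal to 1 near 0, and put $w(t)=v(t)-\chi p_t$. Then $\|w(t)\|_2\to0$ as $t\to0$. At each $t_j$, the function $w$ is multiplied by $1_{[-1,1]}$, which does not increase its norm. Between these times,
$$\partial_tw=\tfrac12zw''+e_t,\qquad e_t=\tfrac12z(\chi''p_t+2\chi'p_t').$$
Consequently,
$$\|v(\tfrac12)\|_2\le\|\chi p_{1/2}\|_2+\int_0^{1/2}\|e_t\|_2\,dt.$$
The right side does not involve $T$. It is locally bounded in $z$, because $e_t$ is supported away from $x=0$ and $\operatorname{Re}(1/z)>0$. The same bound holds for $\tilde v$, and the Schwarz inequality disposes of finite $T$.

In general, take finite sets $T_N$ increasing to a dense subset of $T$. Then $K_{T_N}(c)\downarrow K_T(c)$ for $c>0$, and Vitali's theorem applies. □

The sector cannot be enlarged. For $T=[0,1]$, Kolmogorov's formula gives $\sum_{k\in\mathbb Z}(-1)^ky^{k^2}$ with $y=e^{-2c^2}$, and this series has $|y|=1$ as its natural boundary.

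Write $T(F)$ for the range of a distribution function $F$, and $F_n$ for the empirical distribution function of a sample from $F$. The Kolmogorov–Smirnov statistic has limit law $K_{T(F)}$. If the data are fixed and the resample size tends to infinity, its bootstrap version has limit law $K_{T(F_n)}$.

**COROLLARY 2.1.** *For every $F$, with probability 1, all derivatives of $K_{T(F_n)}$ converge to those of $K_{T(F)}$, locally uniformly on $(0,\infty)$.*

PROOF. By the Glivenko–Cantelli theorem, $\sup|B(F_n)|\to\sup|B(F)|$ for every continuous path $B$. Since $K_{T(F)}$ is continuous on $(0,\infty)$, the distribution functions converge there. Now use Theorem 2.1 and Vitali's theorem. □

## 3. Suprema of Wiener functionals

Let $W$ be an isonormal Gaussian process over a separable Hilbert space $\mathcal H$, with norm $|\cdot|$. Write $D$ for the Malliavin derivative, $\|\cdot\|_{k,p}$ for the Sobolev norms, and $\mathbb D^\infty$ for the functionals having all these norms finite; see Section 8.

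Let $(\Theta,\rho)$ be a compact metric space of diameter at most 1, and let $X_t\in\mathbb D^\infty$ for $t\in\Theta$. For a finite set $A\subset\Theta$, let $\operatorname{sep}(A)$ be the least distance between its points, or 1 if there is only one point. Put
$$\gamma(A)=\min\Big\{\Big|\sum_{t\in A}y_tDX_t\Big|:\ \sum_{t\in A}y_t^2=1\Big\}.$$
Thus $\gamma(A)^2$ is the least eigenvalue of the Malliavin matrix of $(X_t:t\in A)$. Fix an open set $U$ of real numbers. There are three assumptions.

**(3.1a)** There are constants $C_0$ and $\nu$ such that, for $r>0$ and $L\ge1$, any subset of $\Theta$ of diameter at most $r$ splits into at most $C_0L^\nu$ sets of diameter at most $r/L$.

**(3.1b)** For all $k$ and $p$, we have $\|X_t\|_{k,p}\le C_{k,p}$ and $\|X_t-X_s\|_{k,p}\le C_{k,p}\,\rho(s,t)$.

**(3.1c)** For each compact $J\subset U$ and all $k$ and $p$, there is a constant $C$ such that, whenever $\#A\le k$ and $\epsilon>0$,
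$$P\{\gamma(A)\le\epsilon\operatorname{sep}(A),\ \text{and }X_t\in J\text{ for all }t\in A\}\le C\epsilon^p.$$

The last condition is a nonlinear form of local nondeterminism, imposed only at the levels in $U$. By (3.1a,b) and Kolmogorov's chaining argument, $X$ has a continuous version, and
$$E\sup\nolimits_{\rho(s,t)\le\epsilon}|X_s-X_t|\le C_\alpha\epsilon^\alpha\qquad\text{for }0<\alpha<1. \tag{3.2}$$

**THEOREM 3.1.** *Assume* (3.1). *Fix a nonempty compact set $I\subset\mathbb R$, an integer $q\ge1$ and $d_0>0$, and let $V=\{c:c-I\subset U\}$. Let $T_1,\dots,T_q$ be any nonempty subsets of $\Theta$ at mutual distances at least $d_0$, and let $\mu:\Theta\to I$ be any function. Put*
$$M_l=\sup_{t\in T_l}\{X_t+\mu(t)\},\qquad M=(M_1,\dots,M_q).$$
*Then the restriction of the law of $M$ to $V^q$ has a $C^\infty$ density. Each derivative of the density is bounded on compact subsets of $V^q$, uniformly in $T_1,\dots,T_q$ and $\mu$.*

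The main case is $q=1$ and $I=\{0\}$, where $V=U$.

Some notation and three lemmas are needed. Fix a positive integer $R$, and put $a=2R+2$. Throughout, $\xi$ is sufficiently large, and
$$\theta=\xi^{-1/2},\qquad\tau=\xi^{-1/6},\qquad L=\xi^{1/(24\nu+36)},\qquad\text{so that}\quad L^{2\nu+3}=\tau^{-1/2}. \tag{3.3}$$
Constants may depend on $R$ and on other fixed quantities. They never depend on $\xi$, on $\mu$, or on the points and subsets of $\Theta$ under consideration.

A *grid* is a subset of $\Theta$ whose points are at least $\xi^{-a}$ apart. By (3.1a), it has at most $C\xi^{a\nu}$ points.

An event is *negligible* if its probability is at most $C_p\xi^{-p}$ for every $p$. A union of polynomially many such events, with the same constants, is negligible. If $\|Y\|_p\le C_pb$ for all $p$, then $\{|Y|>\xi^\epsilon b\}$ is negligible for each fixed $\epsilon>0$.

Let $W'$ be an independent copy of $W$. If $G$ is a functional of $W$, let $G^\theta$ be the same functional of $W\cos\theta+W'\sin\theta$, and define $G^\tau$ likewise. This operation preserves joint laws.

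The first lemma says that the maxima over several well separated cells are rarely tied.

**LEMMA 3.1.** *Fix $k\ge1$ and a compact $J\subset U$. Let $0<r\le1$, and let $Q_0,\dots,Q_k$ be nonempty subsets of a grid. Suppose each has diameter at most $r/L^2$, their mutual distances are at least $r/(2L)$, and their union has diameter at most $2r$. Put $m_i=\max_{Q_i}(X+\mu)$. Let $\mathcal E$ be the event that, for every $i$, $|m_i-m_0|\le2\tau^2r$ and $Q_i$ contains a point $t$ with $X_t\in J$. Then*
$$P(\mathcal E)\le C(\tau L^3)^k,$$
*where $C$ does not depend on $r$.*

PROOF. It is enough to bound $P(\mathcal E^\tau)$. Pick $t_i\in Q_i$, and let $A=\{t_0,\dots,t_k\}$. Let $J'\subset U$ be compact, with $J$ in its interior. Linearize by setting
$$\tilde X_t=X_t+\tau W'(DX_t),\qquad\tilde m_i=\max\nolimits_{Q_i}(\tilde X+\mu).$$

Apply Lemma 8.1 to $X_t-X_{t_0}$, using (3.1b). Outside a negligible event, $X_t^\tau-\tilde X_t$ differs from its value at $t_0$ by at most $\tau^2rL^{1/2}$, for all $t$ in the union of the cells. Similarly, since $\tau\le L^{-2}$, we may assume that $|X_t^\tau-X_{t_i}|\le L^{-1}$ for $t\in Q_i$. So on $\mathcal E^\tau$, apart from a negligible event, every $X_{t_i}$ is in $J'$, and
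$$|\tilde m_i-\tilde m_0|\le\tau^2rL\qquad\text{for }1\le i\le k. \tag{3.4}$$
By (3.1b,c), after discarding another negligible event we also have
$$\gamma(A)\ge rL^{-5/4},\qquad|DX_t-DX_{t_i}|\le rL^{-7/4}\quad\text{for }t\in Q_i,\ 0\le i\le k. \tag{3.5}$$

Condition (3.5) involves only $W$. Fix a $W$ satisfying it. We bound the conditional probability of (3.4).

Let $\mathcal V$ consist of the vectors in the span of $DX_{t_0},\dots,DX_{t_k}$ which are orthogonal to $DX_{t_0}$. This space has dimension $k$. The component of $W'$ in $\mathcal V$ is a standard normal vector $\zeta$. It is independent of the component in $\mathcal V^\perp$, which we also fix.

For $v\in\mathcal V$, we have $\sum_{i\ge1}\langle v,DX_{t_i}\rangle^2\ge\gamma(A)^2|v|^2$. Replacing $\zeta$ by $\zeta+v$ changes each $\tilde m_i$ by $\tau\langle v,DX_{t_i}\rangle$, up to an error of at most $\tau rL^{-7/4}|v|$. So for some $i\ge1$, the difference $\tilde m_i-\tilde m_0$ changes in absolute value by at least
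$$\tau r|v|\big(k^{-1/2}L^{-5/4}-2L^{-7/4}\big)\ge2\tau r|v|L^{-2}.$$
If $\zeta$ and $\zeta+v$ both satisfy (3.4), it follows that $|v|\le\tau L^3$. A subset of $\mathcal V$ with that diameter has normal measure at most $C(\tau L^3)^k$. □

For a grid $T$, define the set of *contenders* by
$$S(T)=\{t\in T:\ X_s+\mu(s)\le X_t+\mu(t)+\tau^2\rho(s,t)\ \text{ for all }s\in T\}.$$
This set depends only on $W$, and contains every maximizer. It is essential that the tolerance be proportional to the distance.

**LEMMA 3.2.** *For each compact $J\subset U$ there is an integer $N$, not depending on $\xi$, such that for every grid $T$,*
$$P\{\#S(T)>N,\ \text{and }X_t\in J\text{ for all }t\in S(T)\}\le C\xi^{-R}.$$

PROOF. Write $S=S(T)$. Fix an integer $j_0$ with $L^{-j_0}<\xi^{-a}$; by (3.3), it can be chosen free of $\xi$. Let $N=k^{j_0}$, with $k$ to be chosen. We claim that if $\#S>N$, then:

**(3.6)** For some $r=L^{-j}$ with $0\le j<j_0$, some closed ball of radius $r$ centered in $S$ contains points $s_0,\dots,s_k$ of $S$ at mutual distances greater than $r/L$.

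Suppose not. Taking a maximal separated subset shows that the part of $S$ in each such ball is covered by at most $k$ balls of radius $r/L$ centered in $S$. Start from a ball of radius 1 and iterate. Then $S$ is covered by at most $k^{j_0}$ balls of radius $L^{-j_0}$, each containing no grid point but its center. This proves the claim.

For each of these radii $r$ and each center in $T$, split the part of $T$ in the ball, in advance, into at most $CL^{2\nu}$ cells of diameter at most $r/L^2$. In the situation of (3.6), let $Q_i$ be the cell containing $s_i$. These cells meet the geometric conditions of Lemma 3.1. Since $s_i$ is a contender, for every $i'$,
$$m_{i'}\le X_{s_i}+\mu(s_i)+2\tau^2r\le m_i+2\tau^2r.$$
So if $X_t\in J$ throughout $S$, the event of Lemma 3.1 occurs. Sum over the radii, centers and cells. By (3.3), the total is at most
$$C\xi^{a\nu}L^{2\nu(k+1)}(\tau L^3)^k=C\xi^{a\nu}L^{2\nu}\tau^{k/2}.$$
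This is $O(\xi^{-R})$ if $k$ is large enough. □

The next lemma supplies a direction which moves boundedly many values of the field at prescribed rates. The bounds do not deteriorate when the points are close together.

**LEMMA 3.3.** *Fix $k_0$, a constant $C_1$ and a compact $J\subset U$. Let $1\le\#A\le k_0$ and $0<\lambda<1$. Let $\ell$ be a real function on $A$ whose absolute value and Lipschitz constant are at most $C_1$. There are smooth functionals $\chi_A$, with values in $[0,1]$, and $h_A$, with values in $\mathcal H$, and an event $\mathcal F_A$, such that:*

(a) *$\chi_A=0$ off $\mathcal F_A$; and on $\mathcal F_A$, $\langle DX_t,h_A\rangle=\ell(t)$ for all $t\in A$.*

(b) *$\|\chi_A\|_{n,p}+\|h_A\|_{n,p}\le C_{n,p}\lambda^{-n-1}$ for all $n$ and $p$.*

(c) *$P\{\chi_A\ne1,\text{ and }X_t\in J\text{ for all }t\in A\}\le C_p\lambda^p$ for all $p$.*

PROOF. Let $k=\#A$. Number the points from $t_k$ downward so that, for $j\ge2$, the point $t_j$ belongs to a closest pair of $A_j=\{t_1,\dots,t_j\}$. Call its partner $t_{j'}$, so $j'<j$. Put
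$$Y_1=X_{t_1},\qquad Y_j=(X_{t_j}-X_{t_{j'}})/\operatorname{sep}(A_j).$$
Define numbers $y_j$ in the same way from $\ell$. The $y_j$ are bounded. By (3.1b), so is each Sobolev norm of the $Y_j$.

Let $\Gamma$ be the matrix $\langle DY_i,DY_j\rangle$. The vectors $DY_1,\dots,DY_{j-1}$ have the same span as $DX_{t_1},\dots,DX_{t_{j-1}}$. The distance from $DY_j$ to this span is at least $\gamma(A_j)/\operatorname{sep}(A_j)$. Hence
$$\det\Gamma\ge\prod_{j=1}^k\{\gamma(A_j)/\operatorname{sep}(A_j)\}^2. \tag{3.7}$$

Take bounded smooth functions $\psi_1$ and $\psi_2$ with bounded derivatives. Require that $0\le\psi_1\le1$, that $\psi_1=0$ on $(-\infty,1]$ and $\psi_1=1$ on $[2,\infty)$, and that $\psi_2(x)=1/x$ for $x\ge1$. Let $\mathcal F_A=\{\det\Gamma\ge\lambda\}$, and put
$$\chi_A=\psi_1(\det\Gamma/\lambda),\qquad h_A=\lambda^{-1}\psi_2(\det\Gamma/\lambda)\sum_{i,j}(\operatorname{adj}\Gamma)_{ij}\,y_i\,DY_j.$$
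On $\mathcal F_A$ we have $\langle DY_j,h_A\rangle=y_j$, which gives (a) by induction on $j$. Claim (b) follows from the chain rule and (8.1). Claim (c) follows from (3.7) and (3.1c). □

PROOF OF THEOREM 3.1. Fix a smooth function $\phi$ with compact support in $V^q$. For $\omega\in\mathbb R^q$, put $g(y)=\phi(y)e^{i\omega\cdot y}$ and $\xi=\max_l|\omega_l|$. We will prove that
$$|Eg(M)|\le C\xi^{-R}. \tag{3.8}$$
Since $R$ is arbitrary, the theorem then follows by Fourier inversion. Relabel so that $|\omega_1|=\xi$.

*Reduction to a grid.* Replace each $T_l$ by a maximal grid inside it. At a point $t$ of that grid, replace $\mu(t)$ by
$$\sup\{\mu(s):s\in T_l,\ \rho(s,t)<\xi^{-a}\},$$
which is still in $I$. Each $M_l$ changes by at most the modulus of continuity of $X$ at $\xi^{-a}$. By (3.2) with $\alpha=\frac12$, the expectation $Eg(M)$ changes by at most $C\xi\cdot\xi^{-a/2}=C\xi^{-R}$. So we may suppose that $T=\bigcup T_l$ is a grid.

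*Reduction to the contenders.* Let $S=\bigcup_lS(T_l)$. Choose a compact $J\subset U$ whose interior contains $y_l-I$ for every $y$ in the support of $\phi$ and every $l$. Take $N$ from Lemma 3.2.

Let $\mathcal A$ be the collection of subsets of $T$ which have at most $qN$ points and meet every $T_l$. Its size is bounded by a fixed power of $\xi$. For $A\in\mathcal A$, let $M_A$ be the vector of maxima of $X+\mu$ over the sets $A\cap T_l$. Apply Lemma 3.3 to each $A\in\mathcal A$, with
$$\ell=1_{T_1},\qquad n=2R+4,\qquad\lambda=\xi^{-1/(n+1)^2}.$$
The Lipschitz constant of $\ell$ on $T$ is at most $1/d_0$.

Since $\theta=\xi^{-1/6}\tau^2$, Lemma 8.1 shows that outside a negligible event, for all $s,t\in T$,
$$|X_t^\theta-X_t|\le\tau^2,\qquad|(X_t^\theta-X_s^\theta)-(X_t-X_s)|\le\tau^2\rho(s,t).$$
Suppose these inequalities hold. By the second, any maximizer of $X^\theta+\mu$ over $T_l$ belongs to $S(T_l)$. So $M^\theta=M_A^\theta$ on $\{S=A\}$. By the first, for $t\in S(T_l)$, both $X_t+\mu(t)$ and $X_t^\theta+\mu(t)$ are within $3\tau^2$ of $M_l^\theta$. Thus, if $g(M^\theta)\ne0$, both $X_t$ and $X_t^\theta$ are in $J$ for all $t\in S$.

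Lemma 3.2, and Lemma 3.3(c) summed over $\mathcal A$, now give
$$Eg(M)=Eg(M^\theta)=\sum_{A\in\mathcal A}E\big[1_{\{S=A\}}\,E'\{g(M_A^\theta)\chi_A^\theta\}\big]+O(\xi^{-R}). \tag{3.9}$$
Here $E'$ is expectation over $W'$ with $W$ fixed. The indicator stays outside $E'$ because $S$ depends only on $W$.

*Integration by parts.* Let $D'$ and $\delta'$ be the derivative and divergence with respect to $W'$. Then $D'(G^\theta)=(DG)^\theta\sin\theta$. Define
$$H_{A,0}=\chi_A^\theta,\qquad H_{A,j+1}=\delta'(H_{A,j}h_A^\theta)=H_{A,j}\,\delta'(h_A^\theta)-\langle D'H_{A,j},h_A^\theta\rangle.$$
By induction and the locality of $D'$, every $H_{A,j}$ vanishes almost surely off $\mathcal F_A^\theta$.

Apply (8.1) and (8.2) repeatedly with $W$ fixed, and then integrate over $W$. For $j\le n$, this bounds $\|H_{A,j}\|_p$ by a constant times a product of $j+1$ Sobolev norms of $\chi_A$ or $h_A$, each of order at most $n$. By Lemma 3.3(b),
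$$\|H_{A,j}\|_p\le C_p\lambda^{-(n+1)^2}=C_p\xi.$$
Taking $p$ large gives
$$E\max\nolimits_{A\in\mathcal A}|H_{A,j}|\le(\#\mathcal A)^{1/p}C_p\xi\le C\xi^2. \tag{3.10}$$

The derivative of a finite maximum is the derivative of a maximizing term. So by Lemma 3.3(a), on $\mathcal F_A^\theta$, the first coordinate of $M_A^\theta$ has $D'$-derivative $\sin\theta$ in the direction $h_A^\theta$. The other coordinates have derivative 0 in that direction. Put
$$\Psi_{k,j}=E'\{(\partial_1^k\phi)(M_A^\theta)\exp(i\omega\cdot M_A^\theta)\,H_{A,j}\}.$$
The duality between $D'$ and $\delta'$ yields
$$\Psi_{k+1,j}+i\omega_1\Psi_{k,j}=\Psi_{k,j+1}/\sin\theta.$$
Only one derivative of $M_A^\theta$ has been used. Solve for $\Psi_{k,j}$ and iterate $n$ times:
$$|E'\{g(M_A^\theta)\chi_A^\theta\}|=|\Psi_{0,0}|\le C(\xi\sin\theta)^{-n}\sum_{j\le n}E'|H_{A,j}|.$$
The events $\{S=A\}$ are disjoint. So by (3.10), the sum in (3.9) is at most $C\xi^{-n/2}\xi^2=C\xi^{-R}$ in absolute value. This proves (3.8). □

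**COROLLARY 3.1.** *Assume* (3.1), *and let $g_T$ be the density of $\sup_TX$ on $U$. Fix a compact $J\subset U$, an integer $j\ge0$ and $0<\alpha<1$. If $T$ and $T'$ are within Hausdorff distance $\epsilon$, then*
$$\sup\nolimits_J|g_T^{(j)}-g_{T'}^{(j)}|\le C\epsilon^\alpha.$$

PROOF. Take $\phi=1$ near $J$, and $\alpha<\alpha'<1$. By (3.2), the Fourier transform of $\phi(g_T-g_{T'})$ is bounded by $C(1+|\omega|)\epsilon^{\alpha'}$. By (3.8), it is also bounded by $C_R(1+|\omega|)^{-R}$ for every $R$. Take a weighted geometric mean of the two bounds, and invert. □

## 4. Diffusions

Let $W$ be a Brownian motion of any finite dimension, and let $Z_t\in\mathbb R^d$ solve
$$Z_t=x+\int_0^tb(s,Z_s)\,ds+\int_0^t\sigma(s,Z_s)\,dW_s,\qquad0\le t\le1. \tag{4.1}$$
Fix $f:\mathbb R^d\to\mathbb R$, and assume:

**(4.2)** The coefficients $b$ and $\sigma$ are measurable, and $C^\infty$ in the space variable. Their spatial derivatives of each positive order are bounded, as are $b(t,0)$ and $\sigma(t,0)$. The function $f$ is $C^\infty$, and each of its derivatives has at most polynomial growth.

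Call a level $c$ *noncharacteristic* if there is a $\kappa>0$ such that
$$|\sigma(t,y)^\top\nabla f(y)|\ge\kappa\qquad\text{whenever }0\le t\le1\text{ and }|f(y)-c|\le\kappa.$$
These levels form an open set $U_f$. No other nondegeneracy is required.

**THEOREM 4.1.** *Assume* (4.2). *For every nonempty $T\subset[0,1]$, the law of $\sup_{t\in T}f(Z_t)$ has a density $g_T(c,x)$ on $U_f\setminus\{f(x)\}$. This density is jointly $C^\infty$ on $\{(c,x):c\in U_f,\ c\ne f(x)\}$. Each derivative is bounded on compact subsets, uniformly in $T$.*

PROOF. Fix a point $(c^*,x^*)$ of the stated set. Choose a bounded open interval $U$ around $c^*$ with $\bar U\subset U_f$, and a closed ball $O$ around $x^*$, such that $f(O)$ is disjoint from $\bar U$. There is a $\kappa>0$ with $|\sigma^\top\nabla f|\ge\kappa$ wherever $f\in U$.

To obtain smoothness in $x$, randomize the starting point. Let $\pi:\mathbb R^d\to O$ be smooth, equal to the identity near $x^*$, and constant outside a compact set. Let $\zeta$ be a standard normal vector in $\mathbb R^d$, independent of $W$, and start (4.1) from $\pi(\zeta)$. The underlying Gaussian process is now $(W,\zeta)$.

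Let $\Theta$ consist of $[0,1]$, with $\rho(s,t)=|t-s|^{1/2}$, and $d$ extra points $e_l$ at distance 1 from all other points. Put
$$X_t=f(Z_t),\qquad X_{e_l}=\zeta_l-x_l^*+c^*.$$
Condition (3.1a) is clear.

PROOF OF (3.1b). Each Sobolev norm of $Z_t$ is bounded uniformly in $t$ (Nualart, 2006, Theorem 2.2.2). The induction given there is unchanged for the initial value $\pi(\zeta)$, whose derivatives are bounded. Lemma 8.2, with $\varphi=1_{[s,t]}$, gives $\|Z_t-Z_s\|_{k,p}\le C|t-s|^{1/2}$. Now apply (8.1) to
$$X_t-X_s=(Z_t-Z_s)\cdot\int_0^1\nabla f\{Z_s+v(Z_t-Z_s)\}\,dv.$$

PROOF OF (3.1c). First suppose that $A=\{t_1<\dots<t_k\}\subset[0,1]$. Let $\gamma_0(A)$ be defined like $\gamma(A)$, using only the derivative with respect to $W$. That derivative vanishes for $s>t$, while for $s\le t$,
$$D_sX_t=\sigma(s,Z_s)^\top\Phi_{t,s}^\top\nabla f(Z_t).$$
Here $\Phi_{t,s}$ is the Jacobian of the flow from time $s$ to time $t$, and $\|\Phi_{t,s}-\mathrm{Id}\|_p\le C(t-s)^{1/2}$. Therefore
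$$\|D_sX_t\|_p\le C,\qquad\|D_sX_t-\sigma(s,Z_t)^\top\nabla f(Z_t)\|_p\le C(t-s)^{1/2}. \tag{4.3}$$

Let $r=\operatorname{sep}(A)$, $0<\epsilon<1$ and $\Delta=\epsilon r^2$. We work on the event that every $X_{t_i}$ is in $U$. If $t_1<\Delta$, this event has probability at most $C_p\epsilon^p$, because $X_0$ is bounded away from $U$.

Otherwise, let $h_i(s)$ vanish off $(t_i-\Delta,t_i]$. On that interval, let it be the vector of length $\Delta^{-1/2}$ in the direction $\sigma(s,Z_{t_i})^\top\nabla f(Z_{t_i})$. The $h_i$ are orthonormal. The matrix
$$\Lambda_{ij}=\Delta^{-1/2}\langle DX_{t_j},h_i\rangle$$
is triangular, since its entries vanish for $j<i$. By (4.3), the entries are bounded in every $L^p$, and $\Lambda_{ii}\ge\kappa$ up to an error of $L^p$ norm $C\Delta^{1/2}$.

So, except with probability $C_p\epsilon^p$, we have $\Lambda_{ii}\ge\kappa/2$ for all $i$ and $\|\Lambda\|\le1/\epsilon$. The least singular value of $\Lambda$ is then at least $(\kappa/2)^k\epsilon^{k-1}$. By Bessel's inequality,
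$$\gamma_0(A)\ge(\kappa/2)^k\epsilon^kr.$$
Since $p$ is arbitrary, (3.1c) holds for such $A$, even with $\gamma_0$ in place of $\gamma$.

Now add some of the extra points to $A$; the separation is unchanged. Let $y=(y',y'')$ be a unit vector of coefficients, with $y''$ belonging to the extra points. Put $v=\sum y_tDX_t$ and $G=\sum_i|DX_{t_i}|$. The two components of $v$ show that
$$|v|\ge\gamma_0(A)|y'|,\qquad|v|\ge|y''|-G|y'|.$$
As $\gamma_0(A)\le G$, it follows that $|v|\ge\gamma_0(A)/(1+2G)$. Since $G$ is bounded in every $L^p$, condition (3.1c) persists. For a set consisting only of extra points, $\gamma=1$. Thus (3.1c) is proved.

Apply Theorem 3.1 to the sets $T,\{e_1\},\dots,\{e_d\}$. The pair $(\sup_TX,\zeta)$ has a smooth density near $(c^*,x^*)$, with bounds uniform in $T$. Given $\zeta=x$ near $x^*$, the diffusion starts from $x$. Dividing the joint density by the density of $\zeta$ therefore gives $g_T(c,x)$ for almost every such $x$. The law of the supremum is weakly continuous in $x$, so the identification holds for every such $x$. □

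Taking $f(y)=|y|^2$ gives the conjecture in its original form.

**COROLLARY 4.1.** *Suppose $b$ and $\sigma$ are as in* (4.2), *and $\sigma\sigma^\top$ is uniformly positive definite on compact subsets of $[0,1]\times\mathbb R^d$. For every nonempty $T\subset[0,1]$, the variable $\sup_T|Z_t|$ has a $C^\infty$ density on $(0,\infty)\setminus\{|x|\}$.*

REMARK. A parameter $\vartheta$ in the coefficients can be treated as a constant coordinate of $Z$, provided the enlarged system satisfies the hypotheses of Theorem 4.1. The parametric bootstrap then estimates the density of the supremum, and each of its derivatives, with error $O(|\hat\vartheta-\vartheta|)$. This holds locally uniformly on the set described in the theorem, and uniformly in $T$, although different values of $\vartheta$ may give mutually singular laws for the path.

## 5. The stochastic heat equation

Let $W$ be white noise on $[0,\infty)\times\mathbb R$, and consider
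$$\partial_tu=\tfrac12\partial_x^2u+b(u)+\sigma(u)\dot W,\qquad u(0,\cdot)=u_0.$$
Write $z=(t,x)$. Let $G(z)$ be the heat kernel, set equal to 0 for $t\le0$. The equation means that
$$u(z)=\int G(t,x-y)u_0(y)\,dy+\int G(z-w)b(u(w))\,dw+\int G(z-w)\sigma(u(w))\,W(dw). \tag{5.1}$$

**THEOREM 5.1.** *Suppose $b$ and $\sigma$ are $C^\infty$ with bounded derivatives of each positive order, and $u_0$ is bounded and measurable. Let $\Theta$ be a compact rectangle in $(0,\infty)\times\mathbb R$, and let $U=\{c:\sigma(c)\ne0\}$. Then* (3.1) *holds for $X=u$, with*
$$\rho\{(t,x),(s,y)\}=\min\{1,\ |t-s|^{1/4}+|x-y|^{1/2}\}.$$
*In particular, for every nonempty $T\subset\Theta$, the variable $\sup_Tu$ has a $C^\infty$ density on $U$.*

*If $u_0$ is also Hölder continuous of order $\frac12$, the rectangle may reach $t=0$, provided the closure of the range of $u_0$ is removed from $U$.*

PROOF. Condition (3.1a) is clear. All times below lie in a fixed bounded interval.

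PROOF OF (3.1b). It is standard that $\sup_z\|u(z)\|_{k,p}<\infty$; compare Bally and Pardoux (1998) and Chen, Hu and Nualart (2021). To recall the argument, let $u_{(n)}$ be the Picard iterates, and let $\beta_n(t)=\sup_x\|D^ku_{(n)}(t,x)\|_p^2$. Burkholder's inequality, the chain rule and induction on $k$ give
$$\beta_{n+1}(t)\le C+C\int_0^t(t-s)^{-1/2}\beta_n(s)\,ds.$$
So the $\beta_n$ are uniformly bounded, and the bounds pass to the limit.

The function $G(z-\cdot)-G(z'-\cdot)$ has $L^1$ and $L^2$ norms at most $C\rho(z,z')$. Hence Lemma 8.2 handles the last two terms of (5.1). The first term is Lipschitz with respect to $\rho$ when $t$ is bounded away from 0, and up to $t=0$ under the Hölder assumption. Thus (3.1b) holds on every rectangle of the kind considered.

PROOF OF (3.1c). Fix a compact $J\subset U$, on which $|\sigma|\ge\kappa>0$. Let $A$ consist of the points $z_i=(t_i,x_i)$. Put $r=\operatorname{sep}(A)$ and $\Delta=\epsilon r^4$, with $\epsilon$ small.

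Suppose some $t_i<\Delta$. For small $\epsilon$, this can happen only if the rectangle reaches $t=0$. Then $\|u(z_i)-u_0(x_i)\|_p\le C\Delta^{1/4}$ for all $p$, so $P\{u(z_i)\in J\}\le C_p\epsilon^p$. We may therefore suppose that all $t_i\ge\Delta$.

Let $h_i$ be $\Delta^{-3/4}$ times the indicator of the box
$$[t_i-\Delta,t_i]\times[x_i,x_i+\Delta^{1/2}].$$
The box lies within distance $2\Delta^{1/4}\le r/3$ of $z_i$, so the $h_i$ are orthonormal. Put $g_i(z)=\int G(z-w)h_i(w)\,dw$.

By scaling, $g_i(z_i)=c_0\Delta^{1/4}$ for an absolute constant $c_0>0$. Also, $0\le g_i\le\Delta^{1/4}$, and $g_i$ vanishes before time $t_i-\Delta$. The bound $G(t,x)\le C/(t^{1/2}+|x|)$ gives
$$g_i(z_j)\le C\Delta^{3/4}r^{-2}=C\epsilon^{1/2}\Delta^{1/4}\qquad\text{for }j\ne i, \tag{5.2}$$
$$g_i(s,y)^2\le C\Delta^{1/2}\min\{1,\Delta/|s-t_i|\}\le C\Delta^{3/4}|s-t_i|^{-1/4}. \tag{5.3}$$

Let $v_i(z)=\langle Du(z),h_i\rangle$. Differentiating (5.1),
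$$v_i(z)=\int G(z-w)\sigma(u(w))h_i(w)\,dw+e_i(z), \tag{5.4}$$
where
$$e_i(z)=\int G(z-w)v_i(w)\{\sigma'(u(w))\,W(dw)+b'(u(w))\,dw\}.$$
The integral in (5.4) has $L^p$ norm at most $Cg_i(z)$. So the bounded function $\beta(t)=\sup_x\|e_i(t,x)\|_p^2$ satisfies
$$\beta(t)\le C\int_0^t(t-s)^{-1/2}\{\sup\nolimits_yg_i(s,y)^2+\beta(s)\}\,ds.$$
By (5.3) and Gronwall's lemma for this kernel, $\beta(t)\le C\Delta^{3/4}$.

Finally, $\|\sigma(u(w))-\sigma(u(z_i))\|_p\le C\Delta^{1/4}$ for $w$ in the $i$th box. Combining these estimates with (5.2), the matrix $\Lambda_{ij}=\Delta^{-1/4}v_i(z_j)$ satisfies
$$\|\Lambda_{ij}-c_0\sigma(u(z_i))1_{\{i=j\}}\|_p\le C\epsilon^{1/8}.$$
On the event that every $u(z_i)$ is in $J$, except with probability $C_p\epsilon^p$, the least singular value of $\Lambda$ is therefore at least $c_0\kappa/2$. Bessel's inequality then gives $\gamma(A)\ge\frac12c_0\kappa\epsilon^{1/4}r$. This proves (3.1c). □

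For example, take $b=0$, $\sigma(u)=u$ and $u_0=1$. Then $u$ is strictly positive (Mueller, 1991), and $\log u$ is the Cole–Hopf solution of the KPZ equation with flat initial data. Its supremum over any nonempty compact subset of $(0,\infty)\times\mathbb R$ has a $C^\infty$ density on the whole line.

## 6. Counter-examples

Theorem 4.1 excludes two kinds of levels. Smoothness can fail at either kind.

*Counter-example 1: the starting level.* The maximum of Brownian motion over $[0,1]$ has the half-normal density, which jumps at 0.

*Counter-example 2: a characteristic level.* Hörmander's condition makes the law at each positive time smooth. It does not do the same for the supremum, even over an interval of positive times. Let $W$ be a standard Brownian motion, and let
$$dY_t=(Y_t-\sin^2W_t)\,dt,\qquad Y_0=y_0.$$
The diffusion $(Y,W)$ has analytic coefficients satisfying (4.2). Bracketing $\partial_w$ with the drift once and twice gives $-\sin2w\,\partial_y$ and $-2\cos2w\,\partial_y$. So Hörmander's condition holds everywhere, and $(Y_{1/2},W_{1/2})$ has a smooth density (Nualart, 2006, Section 2.3).

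Now $Y_{1/2}=e^{1/2}(y_0-Q)$, where $Q=\int_0^{1/2}e^{-s}\sin^2W_s\,ds$ lies in $[0,1]$. The joint density of $(Q,W_{1/2})$ is continuous, and its second marginal is normal. So it is positive at some point $(y_0,0)$, necessarily with $y_0>0$. Use this value of $y_0$. The density of $(Y_{1/2},W_{1/2})$ is then bounded below near $(0,0)$.

Let $M=\sup\{Y_t:\frac12\le t\le1\}$, and put
$$\Pi(c)=P\{Y_{1/2}\le c\}-P\{M\le c\}=P\{Y_{1/2}\le c<M\}.$$
Once $Y$ is nonpositive it cannot increase. So $\Pi(c)=0$ for $c\le0$.

For small $c>0$, consider the event
$$c-c^2/8<Y_{1/2}\le c,\qquad|W_{1/2}|\le\sqrt c/4,\qquad\sup_{0\le s\le c}|W_{1/2+s}-W_{1/2}|\le\sqrt c/4.$$
By independence and scaling, its probability is at least a positive constant times $c^{5/2}$. On this event, $Y$ increases at rate at least $c/4$ for a time $c$, and so exceeds $c$. Thus $\Pi(c)\ge\text{const}\cdot c^{5/2}$, and $\Pi$ cannot be of class $C^3$ near 0.

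The law of $Y_{1/2}$ is smooth, since its Malliavin variance dominates the least eigenvalue of the Malliavin matrix of the pair. Hence $M$ does not have a $C^2$ density near 0.

## 7. Other work

When $T$ is the whole interval, the law in Section 2 is classical; see Perman and Wellner (2009) for derivations of this and related formulas. Tsirelson (1975) shows that a Gaussian supremum has a density above the bottom of its support, which may have jumps. Nualart and Vives (1988) prove absolute continuity of suprema by the Malliavin calculus.

Higher smoothness has been proved by Florit and Nualart (1995) for the Brownian sheet, by Lanjri Zadi and Nualart (2003) for fractional Brownian motion, and by Dalang and Pu (2020) for the linear stochastic heat equation. These are Gaussian cases, with a direction that raises all possible maximizers equally. The integration by parts in Section 3 is of the Florit–Nualart type. The new step is Lemma 3.2, which makes it enough to have such a direction at boundedly many points.

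For diffusions, Hayashi and Kohatsu-Higa (2013) treat maxima over an interval when the diffusion vector fields commute. Nakatsu (2016) gives integration by parts formulas for several kinds of maxima, including those over finitely many times. For an elliptic diffusion observed throughout an interval, parabolic boundary value problems offer another route. We know of no earlier smoothness theorem for general diffusions on arbitrary time sets, or for the supremum of the heat equation with multiplicative noise.

Several ingredients are borrowed. Local nondeterminism is due to Berman (1973). The estimates in Section 5 follow the pattern of Bally and Pardoux (1998) and Dalang, Khoshnevisan and Nualart (2009). Lemma 3.1 is in the spirit of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987), and the contenders are almost-maximizers in the sense of Ekeland (1974). Fournier and Printems (2010) estimate a Fourier transform by a conditionally Gaussian approximation adapted to the frequency. The rotation in Lemma 8.1 is the device of Maurey and Pisier (Pisier, 1986). The continuation of a product of heat operators to complex variance, used in Section 2, goes back to Nelson (1964).

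Condition (3.1c) is designed for rough fields. The theorem does not cover differentiable ones; for these, in the Gaussian case, see Azaïs and Wschebor (2001). Analyticity has been proved here only for the bridge.

## 8. Mathematical appendix

The following facts are in Nualart (2006, Chapter 1). For $p\ge2$, the norm $\|G\|_{k,p}$ is the $p$th root of $\sum_{j=0}^kE|D^jG|^p$, with Hilbert–Schmidt norms on the derivatives. The same notation is used for $\mathcal H$-valued functionals.

The divergence $\delta$ is the adjoint of $D$, so $E\langle DG,h\rangle=E\{G\delta(h)\}$. It extends the Itô integral, and $\delta(Gh)=G\delta(h)-\langle DG,h\rangle$. The inequalities of Hölder and Meyer give
$$\|G_1G_2\|_{k,p}\le C_{k,p}\|G_1\|_{k,2p}\|G_2\|_{k,2p}, \tag{8.1}$$
$$\|\delta(h)\|_{k,p}\le C_{k,p}\|h\|_{k+1,p}. \tag{8.2}$$

The derivative is local: $DG=0$ almost surely on $\{G=0\}$. A Lipschitz function of finitely many elements of $\mathbb D^{1,2}$ is again in $\mathbb D^{1,2}$. In particular, a finite maximum is differentiable, and by locality its derivative agrees almost surely with that of any maximizing term.

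**LEMMA 8.1.** *For $G\in\mathbb D^\infty$, $p\ge2$ and any $\theta>0$,*
$$\|G^\theta-G\|_p\le C_p\theta\|G\|_{1,p},\qquad\|G^\theta-G-\theta W'(DG)\|_p\le C_p\theta^2\|G\|_{2,p}.$$

PROOF. By approximation, suppose that $G=g(x)$, where $g$ is a polynomial and $x$ is a finite-dimensional standard normal vector. Let $x'$ be the corresponding vector for $W'$. Put $x_\theta=x\cos\theta+x'\sin\theta$ and $y_\theta=dx_\theta/d\theta$. The pair $(x_\theta,y_\theta)$ has the law of $(x,x')$.

The first derivative of $g(x_\theta)$ is $\nabla g(x_\theta)\cdot y_\theta$, whose $L^p$ norm is at most $C_p\|DG\|_p$. At $\theta=0$ it equals $W'(DG)$. The second derivative is
$$\{y_\theta^\top\nabla^2g(x_\theta)y_\theta-\operatorname{tr}\nabla^2g(x_\theta)\}+\{\operatorname{tr}\nabla^2g(x_\theta)-x_\theta\cdot\nabla g(x_\theta)\}.$$
Given $x_\theta$, the first term is a centered Gaussian quadratic form, so its $L^p$ norm is at most $C_p\|D^2G\|_p$. The second term has the law of $-\delta(DG)$, and (8.2) bounds its norm by $C_p\|G\|_{2,p}$. Taylor's formula finishes the proof. □

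**LEMMA 8.2.** *Let $W$ be Brownian motion or space-time white noise, and let $p\ge2$. Suppose $v$ is predictable, with $\sup_w\|v(w)\|_{k+1,p}\le C_1$. For nonrandom $\varphi$,*
$$\Big\|\int\varphi v\,dW\Big\|_{k,p}\le C_{k,p}C_1\|\varphi\|_{L^2},\qquad\Big\|\int\varphi v\,dw\Big\|_{k,p}\le C_1\|\varphi\|_{L^1}.$$

PROOF. The second bound is Minkowski's inequality. For the first, Minkowski's inequality in $L^{p/2}$ gives, for $j\le k+1$,
$$\|D^j(\varphi v)\|_p^2=\Big\|\int\varphi(w)^2|D^jv(w)|^2\,dw\Big\|_{p/2}\le C_1^2\|\varphi\|_{L^2}^2.$$
Now apply (8.2). □
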